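# Two-Hop Routing in Reconfigurable Optical Datacenters: The Limits of Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Optical switches let a datacenter rewire its racks as traffic changes. When a request can use only a direct optical link, this is the online $b$-matching problem. Its randomized competitive ratio is $\Theta(\log b)$, whatever the number $n$ of racks, provided that routing one request over the fixed network costs at most a constant times a link change.

This paper studies the same problem when two-hop optical routes are also free. For $10\le b\le cn^{1/3}$, where $c>0$ is a constant, we prove that every randomized algorithm has ratio $\Omega(nb\log b)$ against an optimum of the same degree. The second hop thus multiplies the ratio by the number of ports in the entire network. Under the same proviso on costs, we give an exponential-time $O(nb\log n)$-competitive algorithm. The bound is therefore tight in this range whenever $b=n^{\Omega(1)}$.

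We also show that spare ports remove the linear dependence on $n$. Degree $O(a\log n)$ suffices for ratio $O(a\log^2 n)$ against an optimum of degree $a$, under the same proviso and again in exponential time.

## 1 Introduction

In a reconfigurable datacenter, every rack has a few optical ports, and a controller decides which racks they connect. A link spares the fixed network some traffic, but moving it has a price. Bienkowski, Fuchssteiner and Schmid [1] showed that, for direct routing, the controller can simply run a randomized paging algorithm at each rack. The resulting guarantee does not deteriorate as the datacenter grows.

Many optical architectures go beyond direct routing. Jupiter [2] and RotorNet [3] forward traffic through one intermediate node, and recent link-caching heuristics do the same [4]. With $b$ ports, a rack then reaches up to $b^2$ others instead of $b$.

We ask how much of the guarantee survives this step. Without spare ports, essentially none of it does. In the range where our bounds match, an optimal online strategy may rebuild the whole network whenever it moves.

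### 1.1 The model

**Input.** There is a set $V$ of $n$ nodes joined by a fixed network, in which a pair $e$ is at distance $\ell_e\ge1$. Requests, which are pairs of nodes, arrive one at a time.

**Output and objective.** An algorithm maintains a *$b$-matching* $M$, that is, a graph on $V$ of maximum degree at most $b$. Its edges are called *links*, and initially there are none. We say that $M$ *serves* $\{s,t\}$ if $s$ and $t$ are adjacent or have a common neighbor in $M$. The goal is to minimize the total cost.

**Costs.** A served request is free. Any other request $e$ is a *miss* and costs $\ell_e$. After each request, links may be added or removed at cost $\alpha\ge1$ each. We write $\ell_{\max}=\max_e\ell_e$ and $\gamma=1+\ell_{\max}/\alpha$.

Free optical service is the convention of [5] and of the analysis in [1]. If optical service cost $1$, then never reconfiguring would already be $\ell_{\max}$-competitive. Section 4 treats a variant that charges for every hop.

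**Online algorithms.** An online algorithm is $\rho$-competitive if $\mathbf E[\mathrm{Alg}(I)]\le\rho\cdot\mathrm{Opt}(I)+\beta$ for every input $I$ fixed in advance, where $\beta$ does not depend on $I$. Running time is unrestricted.

**Spare ports.** In the *two-hop $(b,a)$-matching problem*, the algorithm has degree bound $b$ and the optimum has degree bound $a\le b$. The *two-hop $b$-matching problem* is the case $a=b$.

### 1.2 Our contributions

Our main result is a lower bound of $\Omega(nb\log b)$ for randomized two-hop $b$-matching (Theorem 5). It holds for $10\le b\le cn^{1/3}$, every $\alpha$, and every fixed network. Some upper limit on $b$ is necessary, since for $b\ge2\sqrt n$ a static graph of diameter two serves everything.

The proof builds a set of requests whose serving topologies form an error-correcting code. The code carries $\Omega(nb\log b)$ bits, each of which can be prescribed by one further request. Changing any one of these bits requires changing $\Omega(nb)$ links. The optimum installs the right codeword once, while an online algorithm rebuilds the network for half of the bits.

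We complement this with an $O(\gamma\, nb\log n)$-competitive algorithm (Corollary 4). For $\gamma=O(1)$ and $n^{\Omega(1)}\le b\le cn^{1/3}$, the randomized ratio is therefore
$$\Theta(\log b)\ \text{ with one hop,}\qquad \Theta(nb\log b)\ \text{ with two hops.}$$
For smaller $b$, a gap of $O(\log n/\log b)$ remains.

The lower bound assumes $a=b$, and sufficiently many spare ports defeat it. With $b=O(a\log n)$ we obtain ratio $O(\gamma\,a\log^2n)$. Both of our algorithms take exponential time.

Finally, we consider routes of any length, paid for by the hop. For constant $b$ and a fixed network of constant degree, no algorithm is constant-competitive, even against an optimum of degree three (Theorem 6).

### 1.3 Organization

Section 2 presents the algorithms, Section 3 the main lower bound, and Section 4 the variant that charges for hops. We discuss earlier work in Section 5 and open problems in Section 6.

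## 2 Algorithms and Analysis

As in [1], we first pass to the *uniform* case, where $\alpha=1$ and $\ell_e=1$ for all $e$.

### 2.1 Reduction to uniform case

The reduction in [1] accounts for each pair separately. Here one link serves many pairs, so we replace its counters by sampling.

**Theorem 1.** *A $\rho$-competitive algorithm $\mathrm{Alg}_1$ for uniform two-hop $(b,a)$-matching yields a randomized $\gamma\rho$-competitive algorithm for the general case.*

*Proof.* Independently declare each request $e$ of the input $I$ *special* with probability $p_e=\min\{1,\ell_e/\alpha\}$. Run $\mathrm{Alg}_1$ on the sequence $I_1$ of special requests, and copy its matching.

The matching in force at a request is independent of whether that request is special. Since $\ell_e\le\gamma\alpha p_e$, we get $\mathbf E[\mathrm{Alg}(I)]\le\gamma\alpha\,\mathbf E[\mathrm{Alg}_1(I_1)]$.

From its second request on, an offline solution for $I_1$ can use the matching that $\mathrm{Opt}(I)$ uses at the same request. Hence $\mathbf E[\mathrm{Opt}(I_1)]\le\mathrm{Opt}(I)/\alpha+1$. Combining these two inequalities with the competitiveness of $\mathrm{Alg}_1$ proves the theorem. ∎

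### 2.2 Algorithm for uniform case

**Theorem 2.** *Uniform two-hop $b$-matching has a randomized $O(nb\log n)$-competitive algorithm.*

**Algorithm definition.** Keep a weight $w(M)$ for every $b$-matching $M$. Initially the empty matching has weight $1$ and all others have weight $0$.

After a request, all matchings that missed it simultaneously give up their weight. Each such $M$ contributes
$$\tfrac14\, w(M)\, n^{-2|M\triangle M'|}$$
to every $b$-matching $M'$, including $M$ itself. The algorithm keeps its matching distributed in proportion to $w$. It uses an optimal coupling, so it switches with probability equal to the total variation distance between consecutive distributions.

**Bounding competitive ratio.**

*Proof of Theorem 2.* Let $\mu_t$ be the probability of missing request $t$. We have
$$\tfrac14\sum_{M'}n^{-2|M\triangle M'|}\le\tfrac14(1+n^{-2})^{n^2/2}<\tfrac12,$$
so request $t$ multiplies the total weight by at most $1-\mu_t/2$.

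A matching that serves the request loses no weight, and hence no probability. The algorithm therefore switches with probability at most $\mu_t$. A switch costs at most $nb$, so the expected total cost is at most $(1+nb)\sum_t\mu_t$.

Consider the offline solution Off that moves only after its own misses, and then moves to the matching that Opt will use next. Each miss of Off can be charged to a simultaneous miss of Opt, or to a change by Opt since Off last copied it. Thus Off has at most $\mathrm{Opt}(I)$ misses and changes at most $\mathrm{Opt}(I)$ links.

Following its trajectory shows that its final matching has weight at least $(4n^2)^{-\mathrm{Opt}(I)}$. The total weight is at most $\exp(-\sum_t\mu_t/2)$. Therefore $\sum_t\mu_t\le2\ln(4n^2)\cdot\mathrm{Opt}(I)$. ∎

### 2.3 Algorithm with spare ports

**Theorem 3.** *For every integer $C$ with $1\le C\le b/a$, uniform two-hop $(b,a)$-matching has a deterministic $O\big(aC^2(na^2)^{2/C}\big)$-competitive algorithm.*

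**Algorithm definition.** Let $N=na^2$ and $r=\lfloor N^{1/C}\rfloor+1$. There are levels $0,\dots,C-1$. Each stores a set of *items*, each carrying a pair, together with an $a$-matching that serves these pairs. The algorithm uses the union of the $C$ matchings. After every $N$ misses it empties all levels and starts a new *phase*.

The $j$-th miss of a phase creates an item for the missed pair. Let $i$ be the largest integer with $r^i\mid j$, and note that $i<C$. The algorithm *merges* the new item with the items on levels $0,\dots,i$:

1. Find an $a$-matching that serves as many of these items as possible, with at most two links per served item.
2. Make this matching and the items it serves the new content of level $i$.
3. Discard the other merged items, and empty the lower levels.

*Proof of Theorem 3.* An item takes part in at most $r$ merges into each level, and hence in at most $rC$ merges. A phase therefore costs $O(rCN)$.

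Let $X$ be the cost of Opt in a complete phase. An $a$-matching serves at most $N/2$ pairs, and one link change affects at most $2a$ pairs. So at most $N/2+2aX$ distinct pairs are requested in the phase.

Call an item *spoiled* if Opt fails to serve its pair at some time in the item's life. In that case, either Opt missed the request that created the item, or a later link removal stopped the pair from being served. Stored pairs are never missed, so items with the same pair have disjoint lifetimes. Hence at most $2aX$ items are spoiled.

In any merge, the current matching of Opt serves all unspoiled items. The merge thus discards at most as many items as it contains spoiled ones. This gives at most $2arCX$ discards in the phase.

Every miss is either the first of the phase for its pair, or follows a discard of that pair. Therefore
$$N\le N/2+2aX+2arCX,$$
and $X\ge N/(8arC)$. The ratio is $O(ar^2C^2)$, with the last phase absorbed in the additive constant. ∎

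### 2.4 Competitive ratio

**Corollary 4.** *Two-hop $b$-matching has a randomized $O(\gamma\,nb\log n)$-competitive algorithm. If $b\ge a\lceil\log_2(na^2)\rceil$, then two-hop $(b,a)$-matching has a randomized $O(\gamma\,a\log^2n)$-competitive algorithm.*

*Proof.* Apply Theorem 1 to Theorem 2, and to Theorem 3 with $C=\lceil\log_2(na^2)\rceil$. We may assume $a\le n$. ∎

## 3 Lower Bound

**Theorem 5.** *There is a constant $c>0$ such that, whenever $10\le b\le cn^{1/3}$, every randomized algorithm for two-hop $b$-matching has competitive ratio $\Omega(nb\log b)$. This holds for every $\alpha\ge1$ and all lengths $\ell_e\ge1$, with an absolute implied constant.*

A request leaves the algorithm free to choose its route, and the proof removes this freedom in stages. We first force individual links, then encode discrete choices, and finally tie these choices into a code.

We write $N_G(v)$ and $N_G[v]$ for the open and closed neighborhoods of $v$ in a graph $G$.

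### 3.1 Forcing single links

**Lemma 1.** *For all $b\ge3$ and $N\ge1$ there are a graph $P$ on $O(N+b^3)$ nodes and a request set $R_P$ with the following properties.*

1. *Every node of $P$ is a leaf or has degree $b$.*
2. *There are $N$ distinguished leaves, the* core nodes. *Their neighbors $\tau(x)$ have degree $b$, are distinct, and are pairwise nonadjacent. Each $\tau(x)$ has $x$ as its only leaf neighbor.*
3. *A $b$-matching, possibly using additional nodes, serves $R_P$ if and only if it contains $P$.*

*Proof.* **Construction.** Choose a prime $p\in[b,2b]$. Take the points of $\mathbb F_p^3$ with first coordinate $i\in\{0,\dots,b-1\}$, and the lines with direction $(1,t,t^2)$ for $t\in\{0,\dots,b-1\}$. Their incidence graph is bipartite and $b$-regular. Two lines share at most one point, and any three distinct directions are linearly independent. So the graph has girth at least eight.

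For each point with $i\ge2$, delete the edge to its line with $t=i$. The deleted edges form a matching. Attach a new leaf to each of their endpoints. The leaves attached to points serve as core nodes.

This graph has fewer than $4bp^2$ nodes, of which $(b-2)p^2$ are such leaves. Let $P$ consist of enough disjoint copies of it.

Call the points with $i<2$ and the lines with $t<2$ *anchors*. Every non-leaf has two anchor neighbors, and no anchor has a leaf neighbor. Hence the ball $B(g)$ of radius two around an anchor $g$ has exactly $b^2+1$ nodes. Let $R_P$ contain $\{g,v\}$ for every anchor $g$ and every $v\in B(g)\setminus\{g\}$. Clearly $P$ serves $R_P$.

**Recovering neighborhoods.** Let $M$ be a $b$-matching that serves $R_P$. A ball of radius two in $M$ has at most $b^2+1$ nodes. So for every anchor $g$, this ball equals $B(g)$, and both $g$ and all its neighbors have degree $b$ in $M$. We claim:

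> $(*)$ For every anchor $g$ and every $v\in N_P(g)$, some $w\in N_M(g)$ has $N_M[w]=N_P[v]$.

Take an anchor $g'\ne g$ adjacent to $v$ in $P$. Since $g'\in B(g)$, we have $g'\in N_M[w]$ for some $w\in N_M(g)$. In $M$, all nodes of $N_M[w]$ are within distance two of both $g$ and $g'$. Thus
$$N_M[w]\subseteq B(g)\cap B(g')=N_P[v],$$
where the equality follows from the girth. Both sets have $b+1$ elements, which proves $(*)$.

For a fixed $g$, the $b$ sets $N_P[v]$ are distinct. So the nodes $w$ supplied by $(*)$ exhaust $N_M(g)$.

**Recovering centers.** Let $v$ be an anchor. It has an anchor neighbor, so by $(*)$ some $w$ has $N_M[w]=N_P[v]$. Suppose $w\ne v$. Then $w\in N_M(v)$, and the preceding remark gives $N_M[w]=N_P[v']$ for some $v'\in N_P(v)$. But $N_P[v]\ne N_P[v']$, because $P$ has no triangles. Hence $N_M[v]=N_P[v]$ for every anchor $v$.

Now let $v$ be any non-leaf, and let $g$ be an anchor next to it. The node $w$ in $(*)$ lies in
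$$N_M(g)\cap N_P[v]=N_P(g)\cap N_P[v]=\{v\}.$$
So again $N_M[v]=N_P[v]$, and $M$ contains $P$. ∎

Suppose $M\supseteq P$, and let $x\ne y$ be core nodes. The node $\tau(y)$ and all its neighbors other than $y$ have used up their ports, and none of them is adjacent to $x$. Therefore $M$ serves $\{x,\tau(y)\}$ if and only if it contains the link $\{x,y\}$. We say that this request *forces* the link.

### 3.2 Encoding choices

A *board* consists of the following objects.

- Pairwise disjoint *domains*, each a set of at most $b-1$ *relays*.
- *Users*, where user $u$ is given $f_u\le b-1$ distinct domains.
- *Tests*, each a set of at most $b-1$ relays. Every relay lies in at most $\theta\le b-3$ tests.

The *size* of the board is $b\cdot\#\text{domains}+\#\text{tests}+\sum_u(b-f_u)$.

In a *choice*, every user picks one relay from each of its domains. A choice is *light* if no relay is picked by more than $b-3-\theta$ users. A *condition* has one of two forms: "user $u$ picks a relay in test $Y$", or "users $u$ and $u'$ pick a common relay".

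**Lemma 2.** *There is a constant $c_1$ such that, for every board and every $n\ge c_1(\text{size}+b^3)$, there are a request set $R_0$ and one request for each condition with the following properties.*

1. *In every $b$-matching that serves $R_0$, the links between users and relays form a choice. The request of a condition is served if and only if this choice satisfies the condition.*
2. *Every light choice arises from some $b$-matching that serves $R_0$.*

*Proof.* Apply Lemma 1. The core nodes are the relays, the users, one *witness* per test, two witnesses per domain, and some *fillers*. The set $R_0$ contains $R_P$ and requests that force the following links.

- Each witness is linked to the relays of its test or domain, and to enough fillers to bring its degree to $b$, counting its edge in $P$. Domain witnesses have private fillers. Test witnesses are split into groups of at most $b-1$, as few as possible, and each group shares $b-1$ fillers.
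- Each user $u$ is linked to $b-1-f_u$ private fillers, which leaves it $f_u$ unused ports.

This takes $O(\text{size}+b)$ core nodes. Finally, $R_0$ contains $\{u,v\}$ whenever $v$ is a witness of a domain of user $u$.

Let $M$ serve $R_0$. All neighbors of a witness are forced. So to reach a witness $v$ of one of its domains, $u$ must spend an unused port on a relay or filler of $v$.

For the first witnesses of the domains of $u$, these are $f_u$ disjoint sets of nodes. Hence exactly one link goes into each set, and no port remains. The relays and fillers of the second witness of a domain $D$ meet these sets only in $D$. So the link for $D$ ends at a relay of $D$.

The neighbors of $u$ are thus exactly $\tau(u)$, its private fillers, and one relay from each of its domains. It follows that the request between $u$ and the witness of a test $Y$ is served exactly when $u$ picks a relay in $Y$. Likewise, $\{u,u'\}$ is served exactly when the two users pick a common relay. This proves the first property.

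For the second, add the links of a light choice to $P$ and the forced links. A relay then has degree at most $1+2+\theta+(b-3-\theta)=b$. All other degrees are at most $b$ by construction. ∎

### 3.3 Encoding a code

We use three published results. A *2-lift* of a graph replaces each vertex by two copies, and each edge by a perfect matching between the copies of its endpoints.

- **Sparse codes** (Gallager [6]). There is $\delta>0$ such that, for every sufficiently large multiple $f$ of $24$, some $(f/8)\times f$ matrix $A_f$ over $\mathbb F_2$ has three ones per column, 24 ones per row, and no nonzero kernel vector of weight below $\delta f$.
- **Expanding lifts** (Marcus, Spielman and Srivastava [7]). For each $f\ge3$ there are graphs $G_0=K_{f,f},G_1,G_2,\dots$, each a 2-lift of the previous one, whose second largest adjacency eigenvalues are at most $2\sqrt{f-1}$.
- **Shattering** (Sauer and Shelah [8]). Any family of more than $\sum_{i<K}\binom Ni$ strings in $\{0,1\}^N$ takes all $2^K$ patterns on some $K$ coordinates.

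**Lemma 3.** *Let $10\le b\le cn^{1/3}$ for a sufficiently small constant $c$. There are $K=\Omega(nb\log b)$, $d=\Omega(nb)$, a request set $R$, and requests $e_j^0,e_j^1$ for $1\le j\le K$, with the following properties.*

1. *Every $b$-matching $M$ that serves $R$ serves exactly one of $e_j^0,e_j^1$ for each $j$. Let $z(M)\in\{0,1\}^K$ record which.*
2. *Every string in $\{0,1\}^K$ occurs as some $z(M)$.*
3. *If $z(M)\ne z(M')$, then $|M\triangle M'|\ge d$.*

*Proof.* We first assume $b\ge b_0$, where $b_0$ is a sufficiently large constant.

**Users and wires.** Let $f$ be the largest multiple of $24$ below $b$. Let $q=2^k$ be the largest power of two with $12q\le b-1$. For an index $i\ge2k$ to be chosen below, let $W=G_i$ and $H=G_{i-2k}$.

Both graphs are simple and $f$-regular. The projection from $W$ to $H$ is $q^2$-to-one on vertices and on edges, and is a bijection on the edges at each vertex. Let $U$ be the number of vertices of $W$, and call its $m=Uf/2$ edges *wires*.

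Each edge of $H$ gets a domain of $q$ relays, labeled by $\{0,1\}^k$. The users are the vertices of $W$. A user is given the domains of the $f$ edges at its image in $H$.

For each wire, we impose the condition that its endpoints pick a common relay. Since $H$ is simple, the endpoints share exactly one domain, so they must agree in that domain. Choices that satisfy these conditions therefore correspond bijectively to vectors $x$ that assign a value in $\{0,1\}^k$ to every wire.

**Tests.** Order the edges at each vertex of $H$. User $u$ then sees a vector $x_u\in(\mathbb F_2^k)^f$. Call $A_fx_u$ its *syndrome*.

Fix a vertex of $H$, a row of $A_f$, a bit position $j\le k$, and a pattern $\pi\in\{0,1\}^{24}$. The row selects 24 domains at this vertex. Create the test containing those of their relays whose $j$-th bit differs from the corresponding entry of $\pi$. It has $12q$ relays.

A user above this vertex picks a relay in the test exactly when its 24 bits do not form $\pi$. By forbidding all patterns of the wrong parity, we can prescribe any syndrome for each user.

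Also create the *bit tests* $\{y\in D:y_j=\sigma\}$, for every domain $D$, position $j$, and $\sigma\in\{0,1\}$. In total, a relay lies in at most $\theta=2^{27}k$ tests. For $b\ge b_0$ we have $2q\le b-3-\theta$.

Since $q=\Theta(b)$, there are $O(U/b)$ domains and $O(Uk/b)$ tests. Also $b-f\le24$, so the board has size $O(U)$. Choose $i$ as large as Lemma 2 permits. We have $U=2f\cdot2^i$, and the value $i=2k$ gives $U=O(b^3)$. So for small enough $c$ we get $i\ge2k$ and $U=\Theta(n)$.

**Many solutions.** Call $x$ *balanced* if, among the $q^2$ wires above each edge of $H$, every value occurs $q$ times. Each relay is then picked by $2q$ users, so the choice is light.

Split the wires above each edge into groups of $q$, and assign the values bijectively within each group. This gives at least $(q!)^{m/q}\ge2^{km/2}$ balanced vectors.

All syndromes together have $Ukf/8=km/4$ bits. Hence at least $2^{km/4}$ balanced vectors share the same syndromes. Prescribe these syndromes, and let $R$ consist of $R_0$ and the requests of all conditions imposed.

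View these balanced vectors as strings of $km$ bits. The binary entropy of $1/30$ is below $1/4$, so
$$\sum_{t\le km/30}\binom{km}t<2^{km/4}.$$
The vectors therefore take all patterns on some $K\ge km/30=\Omega(nb\log b)$ coordinates.

Each such coordinate is one bit of one wire. Its two requests are those of the two corresponding bit tests, at one endpoint of the wire. Properties 1 and 2 now follow from Lemma 2.

**Distant solutions.** Let $M$ and $M'$ serve $R$, with $z(M)\ne z(M')$. Their vectors $x\ne x'$ need not be balanced, but they have the same syndromes. Let $S$ be the nonempty set of users $u$ with $x_u\ne x'_u$.

For $u\in S$, some bit position of $x_u-x'_u$ gives a nonzero kernel vector of $A_f$. So $x$ and $x'$ differ on at least $\delta f$ wires at $u$, and the other endpoints of these wires also lie in $S$. Applying the eigenvalue bound to the indicator vector of $S$ gives
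$$\delta f|S|\le 2|E(W[S])|\le \frac{f|S|^2}{U}+2\sqrt f\,|S|.$$
For $b\ge b_0$, this implies $|S|\ge\delta U/2$.

Each user in $S$ has at least $\delta f$ links to relays that lie in $M\setminus M'$. Property 3 thus holds with $d=\delta^2Uf/2=\Omega(nb)$.

**Small degrees.** For $10\le b<b_0$, we only need $K,d=\Omega(n)$. Take $A_f$ with $f=\Theta(n)$, and build a simple cubic graph as follows. Create a vertex for each column and a path of 22 vertices for each row. Join the 24 columns of a row to its path, two to each end and one to each inner vertex.

The vertices are the users. Every edge has its own domain $\{0,1\}$, and its endpoints must pick a common relay. We use three kinds of tests.

- A path vertex requires its three edges to have even parity. This takes four tests, and each relay involved lies in two of them.
- A column vertex requires its three edges to be equal. This takes the tests "$x_1=0$ or $x_2=1$", "$x_2=0$ or $x_3=1$" and "$x_3=0$ or $x_1=1$". Each relay involved lies in one of them.
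- Every single relay forms a bit test.

We may take $\theta=5$. A relay is picked by at most two users, so every choice is light when $b\ge10$. The board has size $O(f)$, so Lemma 2 applies if $f/n$ is a small enough constant.

Choices that satisfy the conditions correspond bijectively to kernel vectors of $A_f$. The kernel has dimension at least $7f/8$, so it takes all patterns on that many coordinates. Distinct kernel vectors differ in at least $\delta f$ coordinates. Defining the requests as before gives $K=7f/8$ and $d=\delta f$. ∎

### 3.4 The request sequence

*Proof of Theorem 5.* By Yao's principle, it suffices to consider a deterministic algorithm on a random input. The input consists of independent phases.

A phase draws $z\in\{0,1\}^K$ uniformly and has steps $0,\dots,K$. Each step consists of $\lceil\alpha d\rceil$ identical *rounds*. A round of step $0$ lists $R$, and a round of step $t\ge1$ lists $R\cup\{e_t^{z_t}\}$.

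By Lemma 3, one $b$-matching serves the whole phase. So Opt pays at most $\alpha nb$ per phase, plus $\ell_{\max}$ for the very first request.

Call a round *free* if the online algorithm pays nothing in it. During a free round, its matching stays fixed and serves the entire list. A step with no free round costs at least $\alpha d$.

Fix $t\ge1$, and condition on the input up to the end of step $t-1$. If step $t-1$ has no free round, it costs at least $\alpha d$. Otherwise, let $M$ be the matching of its first free round. With probability $1/2$, the new bit $z_t$ differs from the $t$-th bit of $z(M)$. In that event, either step $t$ has no free round, or the algorithm reaches a matching $M'$ that serves $R$ and has $z(M')\ne z(M)$. By Lemma 3, the latter costs at least $\alpha d$.

Steps $t-1$ and $t$ together thus cost at least $\alpha d/2$ in expectation. Summing over $t$ counts each step at most twice, so a phase costs at least $K\alpha d/4$ in expectation. Letting the number of phases grow, the competitive ratio is at least
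$$\frac{Kd}{4nb}=\Omega(nb\log b).\qquad∎$$

## 4 Charging for Hops

Theorem 5 uses a hard hop limit and equal degrees. A weaker obstruction remains when both are dropped.

In this section, a request costs the number of hops on a shortest path in the union of $M$ and the connected fixed network. Link changes still cost $\alpha$. These are the service cost and the per-edge adjustment cost of [9]. In the terminology of Avin and Schmid [10], the next theorem excludes dynamic optimality in this model.

**Theorem 6.** *Fix $b\ge3$ and $\Delta$. For every fixed network of maximum degree at most $\Delta$ and every $\alpha\ge1$, every randomized algorithm of degree $b$ has competitive ratio $\Omega(\log\log n/\log\log\log n)$ under hop costs, even against an optimum of degree three.*

*Proof.* Let $L$ be the largest integer with $(\Delta+b)^{L+1}\le(\log n)^{1/3}$, so that $L=\Theta(\log\log n)$. Select $s=4(\Delta+b)^{L+1}$ nodes as *terminals*.

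The input consists of independent phases. A phase generates $L$ independent matchings on the terminals, each with $s/4$ pairs. Each pair joins the first unmatched terminal to a uniformly random other unmatched terminal. It is requested $T=\lceil\alpha/L\rceil$ times in a row.

**Offline cost.** A phase has at most $s^{sL}$ possible outcomes. For each outcome, build a gadget containing, for every terminal, a balanced binary tree with $L$ leaves. Join the $i$-th leaves of two trees if the $i$-th matching pairs their terminals.

All gadgets together use $O(sL\cdot s^{sL})=n^{o(1)}$ nodes, and they are built once. Before each phase, link every terminal to the root of its tree in the right gadget, removing the previous such links. This keeps all degrees at most three and costs at most $2\alpha s\le2sLT$. Every route then has length $O(\log L)$. So a phase costs $O(sLT\log L)$.

**Online cost.** When a pair is drawn, its second endpoint has at least $s/2$ possible values. At most $s/4$ nodes are within distance $L$ of the first endpoint. So with probability at least $1/2$, the pair is at distance more than $L$.

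In that event, either the algorithm pays more than $L$ for each of the $T$ requests, or $T\ge2$ and it reconfigures between them. The latter costs at least $\alpha>L(T-1)\ge LT/2$. A phase has $sL/4$ pairs, so its expected cost is at least $sL^2T/16$.

Over many phases, Yao's principle gives ratio $\Omega(L/\log L)$. ∎

## 5 Related Work

Caching direct connections under degree bounds goes back to Cohen, Kaplan and Zwick [11]. Bienkowski et al. studied the datacenter version with reconfiguration costs, first for deterministic algorithms [5] and then for randomized ones [1]. Henriques and Goussevskaia [4] evaluate one-hop and two-hop link caching by simulation. We know of no earlier competitive analysis of the two-hop problem.

The closest lower bounds are due to Sadeh and Kaplan [12]. They keep routing direct, but require an explicit partition of the links into $b$ matchings. They show that this already makes the ratio depend on $n$, with lower bounds that include $\Omega(n/b)$ for deterministic and $\Omega(\log n)$ for randomized algorithms. They too pass through a problem in which a whole set of connections must be maintained at once. Our model has no partition requirement.

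Self-adjusting networks whose topology is restricted to a line are studied in [13]. Hoppenworth, Long, Mahabadi and Tarnawski [14] prove an $\exp(\Omega(\sqrt{\log n}))$ lower bound for online directed Steiner network. There the adversary specifies which edges are available, whereas here any link may be built.

Several of our tools are classical. Theorem 2 adapts the weight-sharing method of Herbster and Warmuth [15], which Blum and Burch [16] applied to task systems. Theorem 3 uses the merging schedule of Bentley and Saxe [17]. Lemma 1 starts from a graph of Wenger's type [18], and is related to the uniqueness of square roots of large girth [19]. The distance argument in Lemma 3 is that of Tanner codes and expander codes [20, 21]. The gadgets in Theorem 6 are a form of table lookup, as in the Four Russians method.

## 6 Conclusion

With direct routing, optical reconfiguration splits into one paging problem per rack. With two hops and no spare ports, a single further request can force a constant fraction of all links to move, and this can happen $\Omega(nb\log b)$ times while the optimum stays put.

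Several questions remain. We have not closed the gap between $\log b$ and $\log n$, and we have not determined the ratio for $b$ between $n^{1/3}$ and $\sqrt n$. The constants in our lower bound are large, so it describes worst-case asymptotic behavior rather than typical traffic.

The most useful next step concerns spare ports. Lemma 1 relies on having none, while a logarithmic factor more already removes the linear dependence on $n$. Can a constant factor make the ratio independent of $n$, and can a polynomial-time algorithm achieve this?
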